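# The Boundary of Efficient Online Learning of $d$-ary Relations over Clustered Domains

Claude

*Autonomous unpublished manuscript*

We study adversary-directed online learning of $(k_1,\ldots,k_d)$-$d$-ary relations. These are $\{0,1\}$-valued $n\times\cdots\times n$ arrays whose indices in dimension $j$ fall into $k_j$ types. For fixed $d$ and $k_j\ge2$, the optimal mistake bound is $\Theta(n)$. Nakamura and Abe (2002) asked whether a reasonable bound can be attained in polynomial time. We decide, for all type vectors but three, whether $O(n)$ can be attained. It can for $(2,2,2)$, although the sample consistency problem for this class is NP-complete. Under the standard hypothesis that random noisy 4-XOR is hard below the spectral threshold, it cannot for any $d\ge4$, nor for $d=3$ once some dimension has four types. The hard relations are noise-free and all have the form $z_1+z_2z_3+z_4 \pmod 2$. A less standard XOR hypothesis raises the lower bound to $n^{1+\Omega(1)}$. Our reduction also yields a pseudorandom generator of locality four and arbitrarily large constant stretch, whose seed bits are independent and partly biased. With unbiased bits this is known to be impossible. The vectors $(2,2,3)$, $(2,3,3)$ and $(3,3,3)$ remain open.

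*Key Words:* $d$-ary relation; online learning; mistake bound model; noisy XOR; local pseudorandom generator.

## 1. INTRODUCTION

In many prediction problems, whether a relation holds among several objects depends only on a hidden type of each object. Goldman, Rivest, and Schapire [12] introduced the online learning problem for binary relations of this kind, and Nakamura and Abe [21] extended it to $d$-ary relations clustered in every dimension. When the numbers of types are fixed, the halving algorithm [19] learns such a relation with $O(n)$ mistakes, but it takes exponential time. For $d\ge3$, the efficient algorithms in [21] have mistake bounds of order $n^{d-1}$. Nakamura and Abe left open whether this gap can be closed. As evidence of difficulty, they proved that the sample consistency problem is NP-complete already for $(2,2,2)$-ternary relations.

Later work dealt with the two ends of the problem. For binary relations, Hazan, Kale, and Shalev-Shwartz [15] came within a logarithmic factor of the optimum (see also [16]), and Christiano [8] removed that factor. Christiano also noted that grouping the dimensions into two halves extends his method to larger $d$. This gives $O(n^{\lceil d/2\rceil})$ mistakes, which is quadratic for ternary relations.

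At the other end, a pseudorandom generator in which each output depends on $d$ seed bits gives a lower bound for $d$-ary relations with two types (cf. [10]). Goldreich's generator [13] is conjectured to have polynomial stretch already with the five-bit predicate of Mossel, Shpilka, and Trevisan [20]. Local generators have also been built from noisy XOR assumptions [4, 6, 22]. These constructions compute the noise from extra seed positions, in addition to the three or more that an equation reads. At locality four, generators that extend the seed by a sublinear amount are known [5], but every generator that stretches $n$ uniform bits to $24n$ bits can be broken [20].

In this paper we locate the boundary between the easy and the hard classes. The table summarizes the outcome, up to a permutation of the dimensions and with every $k_j\ge2$.

| Type vector | $O(n)$ mistakes in polynomial time? |
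|---|---|
| $d\le2$ | Yes [8] |
| $(2,2,2)$ | Yes (Theorem 3.1) |
| $d=3$ and some $k_j\ge4$ | No, if noisy 4-XOR is hard (Corollary 4.1) |
| $d\ge4$ | No, if noisy 4-XOR is hard (Corollary 4.1) |
| $(2,2,3)$, $(2,3,3)$, $(3,3,3)$ | Open |

In particular, under the hypothesis, relations with two types in each dimension are efficiently learnable with $O(n)$ mistakes if and only if $d\le3$. The lower bounds place no restriction on the learner's hypotheses, and they hold even if the learner knows how the types determine the labels.

The upper bound is a short combination of two known ideas. One is the log-determinant potential of [8]. The other is to treat parities by linear algebra and every other predicate by discarding its top Fourier coefficient. Guruswami, Lyu, and Yuan [14] used this division for the offline range avoidance problem.

Our main contribution is the lower bound. The obstacle is that XOR equations are hard only when they are noisy, whereas the target must fit every label exactly, and four bits leave no room to store the noise separately. We proceed in two steps. First, we use the Kővári–Sós–Turán theorem to reorganize a random 4-XOR instance into a ternary system with many local symmetries. Second, we give each noisy cluster of equations a rare type that is sensitive to these symmetries. The symmetries then leave the other equations intact and let us set the labels in the noisy clusters at will.

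Finally, we show that the $24n$ barrier of [20] depends on the seed being unbiased. If one quarter of the seed bits are biased, then under the same hypothesis locality four permits any constant stretch. Locality three does not, whatever the distribution of the seed.

## 2. PRELIMINARIES

Let $[n]=\{1,\ldots,n\}$. An array $M:[n]^d\to\{0,1\}$ belongs to $\mathcal M_{(k_1,\ldots,k_d)}$ if there are a *core* $P:[k_1]\times\cdots\times[k_d]\to\{0,1\}$ and maps $\tau_j:[n]\to[k_j]$ such that
$$M(i_1,\ldots,i_d)=P(\tau_1(i_1),\ldots,\tau_d(i_d)).$$
We regard $d$ and the $k_j\ge2$ as constants.

In each trial of the adversary-directed model, the learner receives an entry, predicts its label, and is told the correct label. A learner is *efficient* if it spends time polynomial in $n$ on each trial. It may be randomized, in which case we count the expected number of mistakes. We call a class *linearly learnable* if some efficient learner makes $O(n)$ mistakes on every target in the class and every sequence of entries. This order is optimal, because the $n$ entries on an axis-parallel line can be labeled arbitrarily.

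If $\mathrm P=\mathrm{PSPACE}$, the halving algorithm can be implemented efficiently, so our lower bounds need an assumption. An *XOR instance* of format $(n_1,\ldots,n_r)$ consists of $m$ independent uniform tuples in $[n_1]\times\cdots\times[n_r]$, each with a label in $\mathbb F_2$. In the *null* case the labels are independent and uniform. In the *planted* case, uniform vectors $x_j\in\mathbb F_2^{n_j}$ are drawn, and the tuple $(i_1,\ldots,i_r)$ receives the label
$$x_1(i_1)+\cdots+x_r(i_r)+e,$$
where the noise bits $e$ are independent and equal 1 with probability $\eta$. We call the problem *hard* if, for every randomized polynomial-time algorithm, the acceptance probabilities in the two cases differ by $o(1)$.

**Hypothesis A.** For all constants $\varepsilon,\eta\in(0,1/2)$, the problem of format $(n,n,n,n)$ with $m=\lceil n^{2-\varepsilon}\rceil$ is hard.

This is the usual noisy XOR conjecture for arity four; see [1, 7, 11]. It follows from the version with a single vector of variables, by keeping the equations whose four variables lie in four prescribed quarters. Spectral algorithms succeed at about $n^2$ equations, and sum-of-squares lower bounds hold below that point [17].

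Theorem 4.2 alone uses a second hypothesis, with a parameter $\beta\in(0,1/2)$.

**Hypothesis B($\beta$).** For all constants $\theta,\varepsilon\in(0,1)$, the problem of format $(n,n,\lceil n^{2-\theta}\rceil)$ with $m=\lceil n^{2-\theta/2-\varepsilon}\rceil$ and $\eta=n^{-\beta}$ is hard.

Here too $m$ lies just below the square root of the number of entries. This hypothesis is less standard than the first, since it combines a rectangular format with inverse-polynomial noise of the kind used in [3].

Section 3 gives the learning algorithm. Section 4.1 shows how to absorb noise into types, Sections 4.2 and 4.3 derive the lower bounds, and Section 4.4 constructs the generator. Section 5 discusses the remaining cases.

## 3. LEARNING RELATIONS WITH TWO TYPES

**Theorem 3.1.** *Let $d\ge2$. There is an efficient deterministic algorithm that learns the $d$-ary class $\mathcal M_{(2,\ldots,2)}$ with $O(n^{\lfloor d/2\rfloor})$ mistakes. In particular, $\mathcal M_{(2,2,2)}$ is linearly learnable.*

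The proof uses a subsidiary algorithm, Q-predict, shown in Fig. 1. In each trial it receives a symmetric integer $N\times N$ matrix $Q$ with zero diagonal and $\sum_{i,j}|Q_{ij}|\le K$, where $K$ is a positive integer. It then predicts a label $y\in\{-1,1\}$.

> **Algorithm Q-predict**
>
> Initialization: $A=I$ and $\gamma=1/(16K^2)$.
>
> In each trial, given $Q$:
>
> 1. While some $i$ has $(A^{-1})_{ii}>2$, add 1 to $A_{ii}$.
> 2. Predict $1$ if $\operatorname{tr}(QA^{-1})\ge0$, and $-1$ otherwise.
> 3. Receive $y$. If the prediction was wrong, replace $A$ by $A-\gamma yQ$.

**FIG. 1.** An algorithm for quadratic threshold functions of a hidden sign vector.

**Lemma 3.1.** *After $\mu$ mistakes, Q-predict spends time polynomial in $N$, $K$ and $\mu$ on a trial. If some $x\in\{-1,1\}^N$ satisfies $y\,x^{\top}Qx\ge1$ in every trial, then it makes fewer than $64K^2N$ mistakes.*

*Proof.* We show that $A$ stays positive definite, and we follow the potential
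$$\Phi=\operatorname{tr}A-\ln\det A,$$
which is initially $N$. Write $X=A^{-1}$. An increment in Step 1 preserves positive definiteness and changes $\Phi$ by $1-\ln(1+X_{ii})<1-\ln3<0$.

Consider a mistake, and put $Z=X^{1/2}QX^{1/2}$. After Step 1, its Frobenius norm satisfies
$$\|Z\|_F\le\sum_{i,j}|Q_{ij}|\sqrt{X_{ii}X_{jj}}\le2K.$$
The eigenvalues of $\gamma Z$ therefore lie in $[-1/8,1/8]$, and the updated matrix $A^{1/2}(I-\gamma yZ)A^{1/2}$ is positive definite. Because the prediction was wrong, $y\operatorname{tr}Z\le0$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$,
$$\ln\det(I-\gamma yZ)\ge-\gamma y\operatorname{tr}Z-\gamma^2\|Z\|_F^2\ge-\gamma/4.$$
The update does not change the trace, so $\Phi$ grows by at most $\gamma/4$. Applying $\ln\lambda\le\lambda/2$ to the eigenvalues of $A$, we have at all times
$$\operatorname{tr}A\le2\Phi\le2N+\gamma\mu/2.\tag{1}$$

Inequality (1) bounds the number of increments in Step 1. It also bounds the entries of the positive definite integer matrix $A/\gamma$. Hence all inverses can be computed exactly within the stated time.

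Finally, $A$ is a diagonal matrix minus $\gamma\sum yQ$, where the sum runs over the mistakes. If $x$ is as in the statement, then
$$0<x^{\top}Ax\le\operatorname{tr}A-\gamma\mu.$$
Together with (1), this gives $\mu<4N/\gamma=64K^2N$. ∎

*Proof of Theorem 3.1.* Write the types and labels as $\pm1$, and suppose first that the core $f:\{-1,1\}^d\to\{-1,1\}$ is known. The coefficients of its multilinear expansion are multiples of $2^{-d}$. Let $a$ be the coefficient of $z_1\cdots z_d$.

If $|a|=1$, then $f$ is a parity or its negation, and each entry gives a linear equation over $\mathbb F_2$ in the $dn$ unknown types. We predict the implied value whenever the left-hand side lies in the span of the earlier ones. Each mistake increases the dimension of that span, so there are at most $dn$ mistakes.

Otherwise $|a|\le1-2^{-d}$. The polynomial $q=2^d(f-az_1\cdots z_d)$ then has integer coefficients and satisfies $fq\ge1$ everywhere. Its degree is at most $d-1\le2h$, where $h=\lfloor d/2\rfloor$.

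Let $x$ consist of a left and a right copy of every product of at most $h$ of the unknown types, including the empty product. Its length is $N=O(n^h)$. At a given entry, each monomial of $q$ equals $x_ux_v$ for a left coordinate $u$ and a right coordinate $v$ that can be read off from the entry. Form $Q$ by adding the coefficient of each monomial to both $Q_{uv}$ and $Q_{vu}$. Then $Q$ has zero diagonal, $x^{\top}Qx=2q$, and $K$ depends only on $d$. Lemma 3.1 gives $O(n^h)$ mistakes.

If the core is unknown, we try the $2^{2^d}$ cores in turn. We start afresh with the next core as soon as the current learner exceeds its mistake bound. The true core is never abandoned, so only a constant factor is lost. ∎

## 4. HARDNESS RESULTS

In this section arithmetic on bits is over $\mathbb F_2$. We write $N$ for the side of the relation and reserve $n$ for the XOR instance. An *$H$-relation* is an array of the form
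$$M(i,j,l)=z_1(i)+z_2(j)\,z_3(l)+z_4(l),\qquad z_1,z_2,z_3,z_4\in\mathbb F_2^N.\tag{2}$$

**Theorem 4.1.** *Under Hypothesis A, no efficient algorithm learns the $H$-relations with $O(N)$ mistakes.*

**Theorem 4.2.** *Under Hypothesis B($\beta$), no efficient algorithm learns the $H$-relations with $O(N^{1+\alpha})$ mistakes, for any $0<\alpha<\beta/(10-2\beta)$.*

**Corollary 4.1.** *Suppose that $d\ge4$, or that $d=3$ and some $k_j\ge4$. Under Hypothesis A, $\mathcal M_{(k_1,\ldots,k_d)}$ is not linearly learnable. Under Hypothesis B($\beta$), the lower bound of Theorem 4.2 holds for this class.*

*Proof.* Taking $(z_3(l),z_4(l))$ as the type of $l$ shows that every $H$-relation lies in $\mathcal M_{(2,2,4)}$. It is also the restriction to the entries $(i,j,l,l)$ of the relation $z_1(i)+z_2(j)z_3(l)+z_4(l')$, which lies in $\mathcal M_{(2,2,2,2)}$. Further types and further dimensions can be left unused. ∎

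### 4.1. Absorbing Noise into Types

A *system* is a list of $E=L\Delta$ equations. Equation $t$ has a row $r(t)$, a column $s(t)$, a cluster $c(t)\in[L]$, and a label $y_t$. Each cluster contains exactly $\Delta\ge4$ equations. The equations are also partitioned into *blocks*, in such a way that two equations with a common row or a common column lie in the same block. Thus each row and each column belongs to one block. We write $b(\cdot)$ for the block of an equation, a row, or a column.

The *incidence graph* is the bipartite multigraph on clusters and blocks that has an edge from $c(t)$ to $b(t)$ for each $t$. Two parallel edges count as a cycle.

**Lemma 4.1.** *Suppose that*
$$y_t=u(r(t))+v(s(t))+w(c(t))+e_t$$
*for all $t$, where $u,v,w,e$ take values in $\mathbb F_2$. Call a cluster bad if it contains an equation with $e_t=1$. If the edges incident to bad clusters form a forest, then some $H$-relation satisfies $M(r(t),s(t),c(t))=y_t$ for all $t$.*

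*Proof.* Choose a bit $g$ for each block and a bit $h$ for each bad cluster so that
$$g(b(t))+h(c(t))=y_t+u(r(t))\tag{3}$$
for every $t$ in a bad cluster. This is possible on a forest: give the root of each tree the value 0 and solve outward. Now define
$$z_1(r)=u(r)+g(b(r)),\qquad z_2(s)=v(s)+g(b(s)),$$
$$(z_3(c),z_4(c))=\begin{cases}(1,\,w(c))&\text{if $c$ is not bad,}\\(0,\,h(c))&\text{if $c$ is bad.}\end{cases}$$
If $c(t)$ is not bad, the two copies of $g(b(t))$ cancel, and (2) equals $u(r(t))+v(s(t))+w(c(t))=y_t$. If $c(t)$ is bad, (2) equals $u(r(t))+g(b(t))+h(c(t))$, which is $y_t$ by (3). ∎

We obtain our systems as follows. A *source* consists of $L$ clusters of $\Delta$ labeled pairs each, where all pairs $(i_t,j_t)$ are independent and uniform in $[n]^2$. In a null source the labels are independent and uniform. In a planted source they are
$$y_t=x_1(i_t)+x_2(j_t)+w(c(t))+e_t$$
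for some $x_1,x_2,w$. Here the noise bits have rate $\eta$ and are independent of each other and of the pairs.

A *blocking rule* is a deterministic polynomial-time procedure that reads a list of $E$ pairs and partitions its positions into blocks of size at most $B$. It sees neither clusters nor labels. Given a source, we shuffle its equations uniformly, apply the rule, and put
$$r(t)=(b(t),i_t),\qquad s(t)=(b(t),j_t).$$
In other words, each block receives private copies of the variables that it uses. For a planted source, the labels have the form required by Lemma 4.1.

**Lemma 4.2.** *In the resulting incidence graph, the expected number of cycles through exactly $\ell$ clusters is at most $(2B\Delta)^\ell$.*

*Proof.* The pairs are independent and identically distributed, so the shuffled list of pairs is independent of the shuffle. Condition on this list. The blocks are then fixed, and the assignment of positions to clusters is uniform among those with $\Delta$ positions in each cluster.

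A cycle through $\ell\le L$ clusters is described by distinct positions $t_1,t_1',\ldots,t_\ell,t_\ell'$ with two properties. First, $t_a$ and $t_a'$ share a block for each $a$. Second, $t_a'$ and $t_{a+1}$ share a cluster for each $a$, with indices taken modulo $\ell$, and these $\ell$ clusters are distinct.

At most $(EB)^\ell$ sequences have the first property. Each has the second with probability
$$\prod_{a=0}^{\ell-1}\frac{(L-a)\Delta(\Delta-1)}{(E-2a)(E-2a-1)}\le\left(\frac{2\Delta}{E}\right)^{\ell}.$$
The inequality uses $(L-a)\Delta\le E-2a$ and $E-2a-1\ge E-2L\ge E/2$. ∎

The next lemma follows the familiar plan of using a learner to tell realizable labels from random ones (see, e.g., [9]).

**Lemma 4.3.** *Let $L\le N$, where $N$ and $E$ are polynomially bounded in $n$ and $E\to\infty$. Suppose that*

1. *with probability $1-o(1)$, the system has at most $N$ rows and at most $N$ columns;*
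2. *$2B\Delta^2\eta\le1/11$;*
3. *some efficient learner makes at most $E/40$ mistakes in expectation on every $H$-relation over $[N]^3$.*

*Then planted and null sources can be distinguished in polynomial time with advantage at least $4/5-o(1)$.*

*Proof.* Form the system, and reject if it has too many rows or columns. Otherwise number the rows and columns within $[N]$, and present the entries $(r(t),s(t),c(t))$ with labels $y_t$ to the learner. If the learner exceeds its time bound, stop it and predict 0 from then on. Accept if there are at most $E/4$ mistakes.

In the planted case, each cluster is bad with probability at most $\Delta\eta$. These events are independent of each other and of the incidence graph. By Lemma 4.2, the probability that some cycle passes only through bad clusters is at most
$$\sum_{\ell\ge1}(2B\Delta^2\eta)^\ell\le1/10.$$
If there is no such cycle, Lemma 4.1 shows that the labels agree with an $H$-relation. Markov's inequality then bounds the probability of more than $E/4$ mistakes by $1/10$. So we accept with probability at least $4/5-o(1)$.

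In the null case, each label is uniform and independent of everything the learner has seen before it. The number of mistakes is binomial with parameters $E$ and $1/2$, and we accept with probability at most $e^{-E/8}$. ∎

### 4.2. A Superlinear Lower Bound

It remains to find, inside a random instance, a source with small blocks and far fewer rows, columns and clusters than equations. We use the following theorem.

**Proposition 4.1** (Kővári, Sós, and Turán [18]). *For fixed $\Delta$, a simple bipartite graph with $n$ vertices on each side and no copy of $K_{\Delta,\Delta}$ has $O(n^{2-1/\Delta})$ edges.*

*Proof of Theorem 4.1.* Suppose that an efficient learner makes at most $CN$ mistakes. Fix an integer $\Delta\ge\max\{4,80C\}$, and put
$$\varepsilon=\frac1{2\Delta(\Delta+1)},\qquad\eta=\frac1{22\Delta^4},\qquad B=\Delta^2,\qquad L=\lfloor n^{2-1/(2\Delta)}\rfloor,\qquad N=2L.$$
Consider an instance of format $(n,n,n,n)$ with $m=\lceil n^{2-\varepsilon}\rceil$.

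*Finding the clusters.* Call a pair in $[n]^2$ popular if it forms the last two indices of at least $\Delta$ equations. The number $Y$ of popular pairs satisfies
$$\mathbb E\,Y\ge n^2\binom m\Delta n^{-2\Delta}(1-n^{-2})^m=\Omega\!\left(n^{2-1/(2\Delta+2)}\right).$$
In particular, $L=o(\mathbb E\,Y)$. Changing one equation changes $Y$ by at most 1, so the Efron–Stein inequality gives $\operatorname{Var}Y\le m$. By Chebyshev's inequality, $Y\ge L$ with probability $1-o(1)$. We reject if this fails.

Take the first $L$ popular pairs as clusters, and keep the first $\Delta$ equations of each. This selection depends only on the last two indices. The first two indices and the noise bits of the retained equations therefore have their original distribution, as do the labels in the null case. We obtain a null source from a null instance and a planted source from a planted instance. In the latter, the cluster $(i_3,i_4)$ has $w=x_3(i_3)+x_4(i_4)$.

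*Finding the blocks.* Regard the first occurrence of each pair $(i_t,j_t)$ in the list as an edge of a bipartite graph on two copies of $[n]$. As long as the graph contains a $K_{\Delta,\Delta}$, remove the $\Delta^2$ edges of one copy and make them a block. Exhaustive search does this in time $n^{O(\Delta)}$. Every remaining edge, and every later occurrence of a pair, becomes a block of size one.

There are at most $E/\Delta^2$ blocks of the first kind. Each has $\Delta$ rows, so together they have at most $L$ rows. By Proposition 4.1, the number of remaining edges is $O(n^{2-1/\Delta})=o(L)$. The expected number of later occurrences is at most $E^2/n^2=o(L)$. By Markov's inequality, there are at most $2L=N$ rows with probability $1-o(1)$. The same holds for columns.

This verifies condition 1 of Lemma 4.3. Condition 2 holds by the choice of $\eta$, and condition 3 holds because $CN=2CL\le\Delta L/40$. The resulting distinguisher contradicts Hypothesis A. ∎

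Note that the entries are fixed before the learner starts, so the lower bound does not need an adaptive adversary.

### 4.3. A Polynomial Lower Bound

A rectangular format supplies clusters of polynomial size, and inverse-polynomial noise lets us use blocks of polynomial size.

*Proof of Theorem 4.2.* Suppose that an efficient learner makes $O(N^{1+\alpha})$ mistakes. Put $\theta=2\beta/5$. The bound on $\alpha$ allows us to choose $\delta$ with
$$\alpha(2-\theta)<\delta<\beta/5.$$
Put $\varepsilon=(\theta/2-\delta)/2>0$, $L=\lceil n^{2-\theta}\rceil$, $\Delta=\lceil n^\delta\rceil$ and $N=2L$.

In the instance given by Hypothesis B($\beta$), each value of the third index occurs $(1+o(1))n^{\delta+\varepsilon}$ times in expectation. By the Chernoff and union bounds, with probability $1-o(1)$ every value occurs at least $\Delta$ times. We reject if this fails. Keeping the first $\Delta$ equations for each value gives a source.

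Cut $[n]$ into at most $n^{1-\theta}+1$ intervals of length at most $\lceil n^\theta\rceil$. Put two equations in the same block if their first indices lie in a common interval and their second indices do too. Each block has expected size at most $(1+o(1))n^{\theta+\delta}$. By the same bounds, with probability $1-o(1)$ all blocks have size at most $B=\lceil2n^{\theta+\delta}\rceil$. If this fails, the rule returns blocks of size one instead.

When it does not fail, a row is determined by $i_t$ and the interval containing $j_t$. There are thus at most $n(n^{1-\theta}+1)\le N$ rows, and likewise at most $N$ columns. Moreover,
$$2B\Delta^2\eta=O(n^{\theta+3\delta-\beta})=o(1),\qquad N^{1+\alpha}=O(Ln^{\alpha(2-\theta)})=o(E).$$
All three conditions of Lemma 4.3 hold for large $n$, which contradicts Hypothesis B($\beta$). ∎

### 4.4. A Generator of Locality Four

The target constructed in Lemma 4.1 depends on the noise. We now show that, under Hypothesis A, its bits can be drawn independently.

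**Theorem 4.3.** *Assume Hypothesis A. For every $C>0$ there are a constant $p>0$, a size $N=n^{\Theta(1)}$, and a polynomial-time samplable list of at least $CN$ entries of $[N]^3$ with the following property. Let $z_1,z_2,z_4$ be uniform, and let each bit of $z_3$ be 0 with probability $p$, all bits being independent. Then no polynomial-time algorithm that is given the list distinguishes the values of (2) on it from uniform bits with advantage more than $o(1)$.*

*Proof.* Fix an integer $\Delta\ge\max\{4,4C\}$. Take $\varepsilon$, $B$, $L$, $N$ and the blocking rule from the proof of Theorem 4.1. Put $p=1/(4\Delta^3)$, so that $2B\Delta p=1/2$. Choose a constant $\eta\in(0,1/2)$ with
$$\eta(1-2\eta)^{-\Delta}\le p2^{-\Delta}.\tag{4}$$

To sample the list, draw the pairs of a source and form the system. Then delete every cluster that lies on a cycle through at most $\ell_0=\lfloor\log\log n\rfloor$ clusters. The incidence graph has bounded degree, so this takes polynomial time. By Lemma 4.2, the expected number of deleted clusters is $(\log n)^{O(1)}$. With probability $1-o(1)$, at least $\Delta L/2\ge CN$ equations remain, and they use at most $N$ rows and $N$ columns. In the exceptional case we output an arbitrary list of the required length.

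Let $S$ be the set of remaining clusters $c$ with $z_3(c)=0$. By Lemma 4.2, the edges incident to $S$ form a forest except with probability $\sum_{\ell>\ell_0}2^{-\ell}=o(1)$. Fix the list and such a set $S$.

Draw a uniform bit $g$ for each block, and add it to $z_1$ and $z_2$ on the rows and columns of that block. Draw a uniform bit $h(c)$ for each $c\in S$, and add it to $z_4(c)$. This preserves the distribution of the seed and leaves the outputs outside $S$ unchanged. To an output $t$ inside $S$ it adds $g(b(t))+h(c(t))$. On a forest, these sums are independent and uniform.

Up to total variation distance $o(1)$, the outputs are therefore distributed as
$$z_1(r(t))+z_2(s(t))+z_4(c(t))+\xi_t.\tag{5}$$
Here $\xi$ is independent of $z_1,z_2,z_4$, and its restrictions to the clusters are independent with law $\rho=(1-p)\delta_0+pU$. We write $U$ for the uniform distribution on $\mathbb F_2^\Delta$ and $\delta_0$ for the point mass at zero.

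It remains to produce (5) from an XOR instance. Let $\pi$ be the law of $\Delta$ independent noise bits of rate $\eta$, and define the signed measure
$$\iota(v)=\frac{(1-\eta)^{\Delta-|v|}(-\eta)^{|v|}}{(1-2\eta)^{\Delta}},\qquad v\in\mathbb F_2^\Delta,$$
where $|v|$ is the Hamming weight. Checking one coordinate at a time shows that $\iota$ has total mass 1 and that $\pi*\iota=\delta_0$. By (4), $\nu=(1-p)\iota+pU$ is nonnegative, so it is a probability distribution. It satisfies $\pi*\nu=\rho$.

Given an XOR instance, extract a source as in the proof of Theorem 4.1, and form the list from it. Add an independent sample of $\nu$ to the labels of each cluster. Also draw a fresh uniform bit for every row, column and cluster, and add to each label the three bits that belong to it. A planted instance is mapped to (5), and a null instance to uniform labels. The theorem now follows from Hypothesis A. ∎

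Locality four is the least possible here. Suppose that each output of a generator depends on at most three of its $N$ seed bits. Group the outputs according to the 256 possible predicates. Each group consists of entries of a relation in $\mathcal M_{(2,2,2)}$, so Theorem 3.1 predicts all but $O(N)$ of the outputs, for every seed. This distinguishes them from uniform bits once the stretch exceeds an absolute constant.

## 5. CONCLUDING REMARKS

Under Hypothesis A, general $d$-ary relations over clustered domains cannot be learned efficiently within a constant factor of the optimal mistake bound. The boundary is not the one suggested by the sample consistency problem. That problem is NP-complete for $\mathcal M_{(2,2,2)}$, which is linearly learnable, while a fourth hidden bit makes learning hard.

We have not settled $(2,2,3)$, $(2,3,3)$ and $(3,3,3)$. Lemma 4.1 uses the fourth type only to reconcile equations of bad clusters that meet in a block. If no block contains two such equations, one can take $h=0$, and three types suffice. For the systems of Section 4.2 this happens with high probability when $\eta=o(N^{-1/2})$, but Hypothesis A says nothing about so little noise. Two further open problems are to obtain a polynomial lower bound for $H$-relations from an XOR hypothesis of equal side lengths, and to determine the best exponent that efficient learners can attain for them.
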